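# Double Residual Networks: Orientation and Failure of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear residual network trained from the identity cannot learn the negative eigenvalues of a symmetric matrix. Subtracting a second network removes this defect for every symmetric target, and indeed for every normal target. We show that the remedy does not extend to all targets. For every depth of at least three and every dimension of at least four, there are targets that the gradient flow of the double network never learns. They are diagonalizable with real eigenvalues and are, after scaling, arbitrarily close to a symmetric orthogonal matrix. At even depths the same holds for gradient descent with every sufficiently small step size. No other orthogonal initialization learns all targets either. The obstruction is an orientation between the two networks that cannot change once the error is small.

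## 1. Introduction

Initializing every layer at the identity makes some linear maps easy to learn at any depth and others impossible. With a small step size, gradient descent learns symmetric positive definite matrices, but it does not recover a negative eigenvalue of a symmetric matrix (Bartlett et al., 2018; Nar & Sastry, 2018a;b). Related failures are known for other balanced initializations (Arora et al., 2019a), and scalar networks can need a time exponential in the depth (Shamir, 2019). The difficulty in these examples is that a product of many factors does not easily pass through zero.

One remedy is to treat one layer differently from the others at initialization (Wu et al., 2019; Chou et al., 2020). Nar & Sastry (2018a, Section 3.2) proposed a remedy that keeps all layers at the identity: estimate the target with the *double network*
$$W_L\cdots W_1-Z_L\cdots Z_1 .$$
Neither product has to change sign in this model. They analyzed the scalar case and reported better convergence than a single network on random diagonalizable matrices with real eigenvalues. They also suggested unitary matrices as an alternative to the identity.

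The cases understood since then support the proposal. The same difference is now the standard parametrization of diagonal linear networks (Woodworth et al., 2020). At depth two, convergence for every target follows from conservation laws (Tarmoun et al., 2021; Min et al., 2021). Studies of deeper parallel networks describe how the singular directions are shared among the branches (Shi et al., 2022; Kim & Lee, 2026). To our knowledge, it has not been known whether the deep double network learns every target.

In this paper, we show that it does not, even with whitened inputs and a target whose condition number is arbitrarily close to one. When the dimension is a multiple of four, almost a quarter of the initial error can remain forever. The result is sharp in two respects. It holds at every depth except one and two, where all targets are learned. It also holds arbitrarily close, in relative distance, to the normal matrices, all of which are learned. We further show that every orthogonal initialization fails on some target.

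These examples differ from the known ones because the double network has no obstruction along any single direction. We show that the solutions with small error fall into two classes, distinguished by an orientation. We then construct two nearby targets that lead to different classes, so some target between them leads to neither.

Section 2 gives the positive results and shows that training always converges to an equilibrium. The orientation is defined in Section 3, and the two targets are constructed in Section 4. Section 5 contains the main theorems, and Section 6 discusses their limits.

## 2. Dynamics of the Double Network

Assume that the inputs have identity second moment matrix and that the labels are generated by $R\in\mathbb R^{n\times n}$. We absorb the minus sign into $Z_1$ and call $A=W_L\cdots W_1$ and $B=Z_L\cdots Z_1$ the two *branches*. With $\theta$ denoting all the weights, the training error is
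$$\mathcal L(\theta)=\tfrac12\|E\|^2,\qquad E=R-A-B. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ will denote the spectral norm. An initialization is *orthogonal* if all $2L$ layers are orthogonal matrices. The identity initialization corresponds to $A(0)=I$ and $B(0)=-I$.

We consider the gradient flow $\dot\theta=-\nabla\mathcal L$ and gradient descent with step size $\delta$. The gradient is
$$-\nabla_{W_j}\mathcal L=(W_L\cdots W_{j+1})^\top E\,(W_{j-1}\cdots W_1)^\top . \tag{2}$$
From any multiple of an orthogonal initialization, the flow satisfies (Arora et al., 2018)
$$W_{j+1}^\top W_{j+1}=W_jW_j^\top, \tag{3}$$
$$\dot A=\sum_{l=0}^{L-1}(AA^\top)^{l/L}\,E\,(A^\top A)^{(L-1-l)/L}. \tag{4}$$
The same equations hold for the other branch. Depth one is a convex problem, and two further cases follow from standard arguments.

**Proposition 1.** *Consider the gradient flow from the identity initialization. If $L=2$, then $\|E(t)\|\le e^{-4t}\|R\|$ for every $R$. If $R$ is normal, then $\|E(t)\|\le e^{-Lt}\|R\|$ for every $L$.*

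*Proof.* For $L=2$, let $U=[W_2\ \ Z_2]$ and $V=[W_1^\top\ \ Z_1^\top]^\top$. By (2), the matrix $VV^\top-U^\top U$ is constant. Its eigenvalues are $2$ and $-2$, each with multiplicity $n$. Hence $UU^\top\succeq2I$ and $V^\top V\succeq2I$, and the claim follows from $\dot E=-UU^\top E-EV^\top V$.

If $R$ is normal, an orthogonal change of basis splits the dynamics into real or complex scalar systems. For a scalar target $z$, (4) reads $\dot a=L|a|^{2-2/L}e$ and $\dot b=L|b|^{2-2/L}e$, where $e=z-a-b$. Thus $e$ remains a positive multiple of $z$. If $\operatorname{Re}z\ge0$, then $\operatorname{Re}a\ge1$ at all times, and otherwise $\operatorname{Re}b\le-1$. In both cases $|e|$ decays at rate at least $L$. ∎

For a single network, a bounded error and (3) imply bounded weights (Bah et al., 2022). This argument fails for the double network, since $A$ and $B$ could grow while cancelling each other. The next proposition rules this out. The length estimate in its proof follows the method of D'Acunto & Kurdyka (2021); see Josz (2023) for related estimates for gradient descent.

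**Proposition 2.** *Fix an orthogonal initialization and a bounded set of targets. There is $\delta_0>0$ such that, for all these targets and all $\delta\le\delta_0$, the error is nonincreasing along the polygonal path through the iterates of gradient descent, and the iterates converge to an equilibrium. The gradient flow also converges to an equilibrium.*

*Proof.* Constants $C,c>0$ in this proof do not depend on $\delta$, on the target, or on the radius $\rho$ below.

For each value $v$ of $\mathcal L$ on the ball $\|\theta\|\le\rho$, let $\vartheta(v)$ minimize $\|\nabla\mathcal L\|$ over the points of the ball with $\mathcal L=v$, and let $\omega(v)$ be the minimum. We use definable choice and the uniform monotonicity theorem for semialgebraic functions (van den Dries, 1998). By the first, $\vartheta$ can be chosen semialgebraic in $(R,\rho,v)$. By the second, its coordinates are then $C^1$ and monotone in $v$ between a number of breakpoints bounded in terms of $n$ and $L$. Differentiating $\mathcal L(\vartheta(v))=v$ gives $1\le\omega(v)\|\vartheta'(v)\|$, so
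$$\int\frac{dv}{\omega(v)}\le C\rho . \tag{5}$$

Fix a large $\rho$ and follow the polygonal path until it first reaches $\|\theta\|=\rho$. If $\delta$ is small in terms of $\rho$, the gradient changes along each segment by at most half of its initial norm. The error then decreases at rate at least $\|\nabla\mathcal L\|/3$ per unit length, and by (5) the path has length at most $C\rho$.

The squared lengths of the steps sum to at most $2\delta\mathcal L(\theta(0))$. A step changes the difference between the two sides of (3) only to second order, so (3) holds up to $C\delta$. Consequently $(W_LW_L^\top)^L=AA^\top+O_\rho(\delta)$, and similarly for $B$.

Let $\Phi=\operatorname{tr}(W_LW_L^\top)^{L+1}+\operatorname{tr}(Z_LZ_L^\top)^{L+1}$. By (2), each of $EA^\top$, $A^\top E$, $EB^\top$, $B^\top E$ has norm at most $\rho\|\nabla\mathcal L\|$. Therefore
$$-\langle\nabla\Phi,\nabla\mathcal L\rangle=2(L+1)\langle AA^\top A+BB^\top B,E\rangle+O_\rho(\delta)\|\nabla\mathcal L\| .$$
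The matrix $F=A+B$ has norm at most $C$, and
$$AA^\top A+BB^\top B=AA^\top F-AF^\top B+FB^\top B .$$
Each term on the right begins with $A$ or ends with $B$, which gives
$$|\langle\nabla\Phi,\nabla\mathcal L\rangle|\le\big(C\rho^{L+1}+O_\rho(\delta)\big)\|\nabla\mathcal L\|.$$
Summing over the steps yields $\Phi\le C\rho^{L+2}+O_\rho(\delta)$. At a point with $\|\theta\|=\rho$, however, the approximate form of (3) gives $\Phi\ge c\rho^{2L+2}$.

For large $\rho$ and small $\delta$, the path therefore never leaves the ball. It has finite length, so it converges, and its limit is an equilibrium. The proof for the flow is the same without the terms in $\delta$. ∎

It remains to decide whether this equilibrium is a global optimum. From now on, $L\ge3$.

## 3. Orientation of the Solutions

In this section, we reduce the problem to symmetric matrices in $\mathbb R^4$ and identify a sign that is preserved when the error is small.

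### 3.1 Reduction to Symmetric Matrices

Both algorithms commute with orthogonal changes of basis in the input, the output and the hidden layers. An orthogonal initialization therefore matters only through $Q=A(0)^\top B(0)$. The case where $Q$ has the eigenvalue $1$ is simple and is treated in Section 5.

Otherwise, if $n\ge4$, then $Q$ rotates two orthogonal planes by angles $4\psi_1$ and $4\psi_2$, where $\psi_1,\psi_2\in(0,\pi/4]$. For block diagonal targets, the dynamics on the sum of these planes is independent of the rest. We may thus take $n=4$.

Let $b_1,\dots,b_4$ be the standard basis, and define
$$u_\pm=\cos\psi_1\,b_1\pm\sin\psi_1\,b_4,\qquad v_\pm=\cos\psi_2\,b_2\pm\sin\psi_2\,b_3 .$$
Let $J_A$ and $J_B$ be the symmetric orthogonal matrices whose $+1$ eigenspaces are $V_A=\operatorname{span}(u_+,v_+)$ and $V_B=\operatorname{span}(u_-,v_-)$. In a suitable basis, $Q=J_AJ_B$. After a change of the output basis, we can assume
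$$A(0)=J_A,\qquad B(0)=J_B .$$
In these coordinates we use only symmetric positive definite targets, denoted by $P$. For the identity initialization, $\psi_1=\psi_2=\pi/4$, the matrix $J_A=-J_B$ reverses the order of the coordinates, and the original target is $R=J_AP$.

Let $m=\lfloor L/2\rfloor$. Choose the hidden bases so that every layer starts at $I$, except that $W_{m+1}(0)=J_A$ and $Z_{m+1}(0)=J_B$. Then the weights initially satisfy the following relations, together with their analogues for $Z$.

- For odd $L$: $W_{L+1-j}=W_j^\top$ for all $j$.
- For even $L$: $W_{L+1-j}=W_j^\top$ for $j<m$, and $W_{m+1}=W_m^\top J_A$.

These relations define the fixed space of a linear isometry that transposes $A$ and $B$ and hence preserves $\mathcal L$. Both algorithms therefore preserve them, and $A$ and $B$ remain symmetric. For even $L$,
$$A=X^\top J_AX,\qquad B=Y^\top J_BY,\qquad X=W_m\cdots W_1,\quad Y=Z_m\cdots Z_1 . \tag{6}$$

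Under the flow, each branch is analytic in time. By Rellich's theorem, it has analytic eigenvalues $\lambda_i$ and analytic orthonormal eigenvectors $x_i$. We call $(\lambda_i,x_i)$ a *mode* and define its *size* and its *clock* as
$$w_i=|\lambda_i|^{1/L},\qquad \tau_i=\frac{w_i^{2-L}}{L-2}.$$
As in Arora et al. (2019b), equation (4) gives, for two modes of $A$,
$$x_j^\top\dot Ax_i=m_{ij}\,x_j^\top Ex_i,\qquad m_{ij}=\sum_{l=0}^{L-1}w_i^{2l}w_j^{2(L-1-l)}, \tag{7}$$
and likewise for $B$. It follows that
$$\dot\tau_i=-\operatorname{sign}(\lambda_i)\,x_i^\top Ex_i,\qquad \dot x_i=\sum_{j\ne i}\kappa_{ij}(x_j^\top Ex_i)\,x_j,\qquad \|\dot\theta\|^2=\sum_{i,j}m_{ij}(x_j^\top Ex_i)^2 . \tag{8}$$
The sums involve only pairs from the same branch. The second formula holds when $\lambda_i$ is simple, with $\kappa_{ij}=m_{ij}/(\lambda_i-\lambda_j)$. For $\lambda_i>0$, we have
$$\begin{aligned}
&\kappa_{ij}=w_i^{L-2}\big(1+O(w_j^2/w_i^2)\big) &&\text{if } w_j\le w_i/2,\\
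&0<\kappa_{ij}\le Lw_i^{L-2} &&\text{if } \lambda_j<0 \text{ and } w_j\le w_i,\\
&\kappa_{ij}\ge w_i^{L-2} &&\text{if } 0<\lambda_j<\lambda_i .
\end{aligned} \tag{9}$$
The clocks remain finite, so no eigenvalue reaches zero in finite time. Each branch always has two positive and two negative modes.

### 3.2 A Sign Preserved at Small Error

Orient $V_A$ by $(v_+,u_+)$ and $V_B$ by $(v_-,u_-)$. Carry these orientations continuously to the positive eigenspaces of $A(t)$ and $B(t)$. If $(a_1,a_4)$ and $(a_2,a_3)$ are positively oriented orthonormal bases of these two planes, define
$$\chi=\det[a_1\ a_2\ a_3\ a_4].$$
This number does not depend on the choice of the bases and is continuous in $(t,P)$.

Let $\beta(P)=\frac12\lambda_{\min}(P)^2$. We say that $P$ *has sign* $\mu\in\{+1,-1\}$ if the flow reaches a point with $\mathcal L<\beta(P)$ and $\mu\chi>0$.

**Proposition 3.** *Assume that two positive definite targets have signs $+1$ and $-1$. Then the segment between them contains a target $P$ for which the flow satisfies $\mathcal L\ge\beta(P)$ at all times. If $L$ is even, then for every sufficiently small $\delta$ the segment contains such a target for gradient descent.*

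*Proof.* If $\chi=0$, some unit vector $z$ is orthogonal to both positive eigenspaces. Then $z^\top(A+B)z\le0$, so $\|E\|\ge z^\top Ez\ge\lambda_{\min}(P)$.

Since the error is nonincreasing, $\chi$ cannot vanish after $\mathcal L$ falls below $\beta(P)$. Hence no target has both signs. The targets of each sign form an open set. As the segment is connected, one of its points has neither sign, and for that point $\mathcal L$ never falls below $\beta(P)$.

For even $L$, use instead the polynomial
$$\tilde\chi=\det[X^\top v_+\ \ Y^\top v_-\ \ Y^\top u_-\ \ X^\top u_+].$$
If $\tilde\chi=0$, some unit vector $z$ satisfies $Xz\perp V_A$ and $Yz\perp V_B$. By (6), we again have $z^\top(A+B)z\le0$. By Proposition 2, the argument above applies to the polygonal path of gradient descent, with $\tilde\chi$ in place of $\chi$. It remains to check the signs at the two endpoints.

Along the flow, (3) shows that $XX^\top=(W_mW_m^\top)^m$ commutes with $J_A$. Thus $AX^\top f=X^\top(XX^\top)f$ for $f\in V_A$, and $X^\top V_A$ is the positive eigenspace of $A$. The same holds for $B$, so $\tilde\chi$ and $\chi$ have the same sign along the flow. Gradient descent converges to the flow on bounded time intervals as $\delta\to0$, so the endpoints keep their signs for small $\delta$. ∎

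## 4. Reversal of the Orientation

The previous section reduces our task to finding targets of both signs. Let $\theta_0$ be the initialization. By (2), the flow from $\theta_0$ with target $\alpha^{-L}P$ is a rescaling of the flow from $\alpha\theta_0$ with target $P$. We study the second flow for small $\alpha$.

In this regime the modes grow one at a time, as in the greedy description of Li et al. (2021). We will make them grow in the order $A,B,B,A$. The $k$th mode turns to the $k$th eigenvector of $P$, and a small initial overlap decides from which side it arrives. We can reverse that choice for the first mode without reversing it for the others.

### 4.1 Choice of the Targets

Let
$$S_0=\operatorname{diag}(d_1,d_2,d_3,d_4)=\operatorname{diag}\big(2,\ \sin^2\psi_2,\ -\cos^2\psi_2,\ -2\cot^2\psi_1\big).$$
Then $d_1>d_2>d_3>d_4$, and the quadratic form of $S_0$ vanishes on both $V_A$ and $V_B$. For $\mu\in\{+1,-1\}$ and a small $\phi>0$, define
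$$\begin{aligned}
f_1&=\sin\phi\,u_++\mu\cos\phi\,v_+, & f_2&=\cos\phi\,u_-+\sin\phi\,v_-,\\
f_4&=\cos\phi\,u_+-\mu\sin\phi\,v_+, & f_3&=\sin\phi\,u_--\cos\phi\,v_- .
\end{aligned}$$
The pair $(f_1,f_4)$ is an orthonormal basis of $V_A$ with orientation $\mu$. The pair $(f_2,f_3)$ is a positively oriented orthonormal basis of $V_B$. Writing $f_{ij}=\langle f_i,b_j\rangle$, we have $f_{ii}>0$ for all $i$ and both values of $\mu$.

Let $\nu=(d_3-d_4)/(d_2-d_4)\in(0,1)$, and set
$$h_1=|f_{14}|,\qquad h_2=\frac{|f_{23}|}{|f_{22}|^{\nu}\,|f_{24}|^{1-\nu}} .$$
As $\phi\to0$, we have $h_1=O(\phi)$ and $h_2=O(\phi^{1-\nu})$, while $f_{33}$ and $f_{44}$ have positive limits. Fix $\phi$ so that
$$8h_1\le f_{44}/2,\qquad 8h_2\le f_{33}/2 . \tag{10}$$

For a small $r>0$, let $g_i=r^{5-i}$. Since $f_1,\dots,f_4$ is a basis, there is a symmetric matrix $\Gamma$ with $f_i^\top\Gamma f_i=g_i$ and $f_i^\top\Gamma f_j=0$ for $i\ne j$. Our target is
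$$P=P^{\mu}=I+\epsilon S,\qquad S=S_0-\Gamma . \tag{11}$$
Its eigenvalues are $\sigma_i=1+\epsilon(d_i+O(r))$, which are strictly decreasing, and its unit eigenvectors are $e_i=b_i+O(r)$. We take $\epsilon$ small enough that $\sigma_i\in[1/2,5/4]$. For small $\alpha$, we then have $\|E\|\le3$ at all times.

### 4.2 Separation of the Modes

The matrix $\Gamma$ selects the directions of the positive modes and the order in which they grow.

**Proposition 4.** *Fix a small $r$. Let $\epsilon$ be sufficiently small, and then let $\alpha$ be sufficiently small. At time $t_0=\alpha^{2-L}/(L-2)$, the positive modes of the flow from $\alpha\theta_0$ can be labelled so that*
$$\|x_i-f_i\|\le r,\qquad \Big|\frac{\tau_i}{\epsilon t_0g_i}-1\Big|\le r\qquad(i=1,\dots,4).$$
*The pair $(x_1,x_4)$ belongs to $A$ and has orientation $\mu$, and the pair $(x_2,x_3)$ belongs to $B$ and is positively oriented. The negative modes have clocks at least $\epsilon t_0$, and $\mathcal L<\frac12\|P\|^2$.*

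*Proof.* Let $T=1/(L-2)$. As $\alpha\to0$, the equation for $\alpha^{-1}\theta(\alpha^{2-L}t)$ converges to the flow given by (2) with $E$ frozen at $P$. We first analyze this frozen flow on $[0,T]$. Equations (3), (4), (7) and the first two formulas in (8) remain valid for it. We treat $A$; the argument for $B$ is the same. Constants in this proof may depend on $r$.

At $t=0$ the two positive eigenvalues coincide, so (7) forces $x_4^\top Px_1=0$. The form of $S$ on $V_A$ is $\operatorname{diag}(-g_1,-g_4)$ in the basis $(f_1,f_4)$. We can therefore take $x_1(0)=f_1$ and $x_4(0)=f_4$.

Consider the times up to which $\|x_i-f_i\|\le\sqrt\epsilon$ for $i=1,4$. By (8),
$$\tau_i(t)=T-t+\epsilon t\big(g_i+O(\sqrt\epsilon)\big). \tag{12}$$
Hence the weights stay finite, and $w_1>w_4\ge1$ for $t>0$. The clocks of the negative modes increase, so their sizes are at most $1$.

For distinct modes, $x_j^\top Px_i=\epsilon\,x_j^\top Sx_i$. By (9), the projection onto the positive eigenspace moves with speed $O(\epsilon/\tau_1)$. By (12), its total displacement is $O(\epsilon')$, where $\epsilon'=\epsilon\log(1/\epsilon)$.

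With $q=\langle x_1,f_4\rangle$, we thus have
$$x_1=\sqrt{1-q^2}\,f_1+qf_4+O(\epsilon'),\qquad x_4=-qf_1+\sqrt{1-q^2}\,f_4+O(\epsilon').$$
Every negative mode $j$ satisfies $\langle x_j,f_4\rangle=O(\epsilon')$ and $0<\kappa_{1j}\le L\kappa_{14}$. Equation (8) now gives, for $t>0$,
$$\dot q=\epsilon\kappa_{14}\big[-(g_4-g_1)\,q(1-q^2)+O(\epsilon')\big].$$
Since $q(0)=0$, $g_4>g_1$ and $\kappa_{14}>0$, it follows that $q=O(\epsilon')$. Therefore $\|x_i-f_i\|=O(\epsilon')<\sqrt\epsilon$, and all these estimates hold up to time $T$.

At time $T$, the positive eigenvalues are simple, and their clocks are $\epsilon T(g_i+O(\sqrt\epsilon))$. The negative clocks are at least $T$. Also $\langle P,A+B\rangle>0$, because $\lambda_1$ is large.

By continuous dependence, the modes and the oriented planes of the rescaled true flow converge to those of the frozen flow. Undoing the scaling proves the claims about the modes. The error equals $\frac12\|P\|^2$ minus a positive term of order $\alpha^L$, up to $O(\alpha^{2L})$. ∎

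### 4.3 Sequential Growth of the Modes

When a mode turns, it also turns the smaller mode of its branch, which has to remain orthogonal to it. Condition (10) ensures that this motion does not change the sign of the overlap that the smaller mode will use later.

**Proposition 5.** *Let $r$ be sufficiently small, and then let $\epsilon$ be sufficiently small. For all sufficiently small $\alpha$, the target $\alpha^{-L}P^\mu$ has sign $\mu$.*

*Proof.* We use one more small parameter $\eta$. The parameters are chosen in the order $r,\epsilon,\eta,\alpha$. Positive constants $C,c$ and those in $O(\cdot)$ are independent of all four. Constants with the subscript $P$ may depend on $r$ and $\epsilon$. The notation $o(1)$ refers to $\alpha\to0$. Define
$$P_k=\sum_{i\le k}\sigma_ie_ie_i^\top,\qquad E_k=P-P_k,\qquad \mathcal L_k=\tfrac12\|E_k\|^2,\qquad \gamma=\tfrac14\min_if_{ii}.$$
We construct times $t_1<t_2<t_3$ with $0\le t_k-t_0\le C\epsilon t_0g_k$ such that, at time $t_k$,
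$$\mathcal L<\mathcal L_k,\qquad |\lambda_i-\sigma_i|+\|x_i-e_i\|\le C_P\eta\ \ (i\le k),\qquad \langle x_i,e_i\rangle\ge\gamma\ \ (i>k). \tag{13}$$
This is sufficient. At $t_3$ we will have $\mathcal L<\sigma_4^2/2$ and $\det[x_1\ x_2\ x_3\ x_4]>0$, and this determinant equals $\mu\chi$.

Proposition 4 gives (13) for $k=0$. Assume that it holds for $k-1$, where $1\le k\le3$. We call the passage from $t_{k-1}$ to $t_k$ *stage $k$*, and write $x,w,\lambda$ for $x_k,w_k,\lambda_k$.

*Step 1: The waiting modes.* Call the positive modes $i>k$ and all negative modes *waiting*. Every clock moves with speed at most $3$. While $t-t_0\le C\epsilon t_0g_k$, the waiting clocks therefore change by a factor $1+O(r)$, and the waiting sizes are $O_P(\alpha)$. The same holds for mode $k$ up to time $t_{k-1}$. In the list consisting of $w(t_{k-1}),w_{k+1},\dots,w_4$ and the largest negative size, each entry is at most $Cr^{1/(L-2)}$ times the preceding one.

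By (8) and (9), the smaller modes of its branch turn a waiting positive mode $i$ with speed $O(1/\tau_i)$, hence by $O(r)$ in total. In particular, $x_2$ travels a distance $O(r)$ during stage 1.

For $i\in\{3,4\}$, the only larger mode in the same branch is mode $5-i$. By orthogonality, it contributes $-\langle x_i,\dot x_{5-i}\rangle x_{5-i}$ to $\dot x_i$. As long as mode $i$ is waiting, we obtain
$$\langle x_i,e_i\rangle\ge f_{ii}-O(r)-I_{5-i},\qquad I_j=\int_{t_0}^t|\langle x_j,e_{5-j}\rangle|\,\|\dot x_j\|\,dt . \tag{14}$$

*Step 2: Mode $k$ turns while it is small.* Follow the flow from $t_{k-1}$ as long as
$$w\le\eta,\qquad \langle x,e_k\rangle\ge\gamma/2,\qquad t-t_{k-1}\le16\,\tau_k(t_{k-1})/\gamma^2 . \tag{15}$$
Step 1 applies on this interval. Define
$$G=\sum_{i<k}\lambda_ix_ix_i^\top,\qquad \Delta=G-P_{k-1},\qquad H=A+B-G,$$
$$\ell=\tfrac12\|P-G\|^2-\mathcal L_{k-1}=\tfrac12\|\Delta\|^2-\langle E_{k-1},\Delta\rangle,\qquad D=\mathcal L_{k-1}-\mathcal L>0 .$$
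For $k\ge2$, the Eckart–Young theorem shows that $P_{k-1}$ is a best approximation of rank $k-1$ to $P_{k-1}+(\sigma_{k-1}/\sigma_k)E_{k-1}$. Comparing it with $G$ gives
$$\langle E_{k-1},\Delta\rangle\le\frac{\sigma_k}{2\sigma_{k-1}}\|\Delta\|^2.$$
For $k=1$, we have $\Delta=0$. In both cases, using also $P-G=E+H$,
$$\ell\ge c_P\|\Delta\|^2,\qquad D+\ell\le C\|H\|,\qquad \|E-E_{k-1}\|\le C_P\|H\|^{1/2}. \tag{16}$$

Since $\|H\|\le C\eta^L$, it follows that $x^\top Ex\ge\gamma^2/8-C_P\eta^{L/2}\ge\gamma^2/16$. The clock $\tau_k$ decreases at least at this rate and must remain positive, so the third condition in (15) cannot end the interval. Moreover, $w$ increases, and $\|H\|\le Cw^L$. In the time $s$ defined by $ds=w^{L-2}dt$ and $s(t_{k-1})=0$, we have $cw\le dw/ds\le3w$.

Next we bound the distance travelled. Since $\dot D=\|\dot\theta\|^2$ and $D\le Cw^L$,
$$\|\dot\theta\|\le\frac{\dot D}{w^{L-1}}+w^{L-1}\le C\frac{d}{dt}\big(D^{1/L}+w\big).$$
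The length of the path from $t_{k-1}$ to the current time is therefore at most $Cw$. The modes $i<k$ are separated from the other eigenvalues of their branches, so they also travel at most $Cw$.

Write the equation for $x$ as
$$\frac{dx}{ds}=(I-xx^\top)E_{k-1}x+\xi .$$
By (8) and (9), the error $\xi$ has three sources.

- Replacing $\kappa_{kj}$ by $w^{L-2}$ for the smaller modes contributes at most $Cr^{2/(L-2)}e^{-cs}$.
- Replacing $E$ by $E_{k-1}$ contributes at most $C_Pw^{L/2}$.
- If $k=3$, the component along the larger mode $x_2$ contributes at most $\|dx_2/ds\|+\|E_2x_2\|$. Here $\lambda_2\|E_2x_2\|^2\le\sigma_3\langle E_2,G\rangle\le\|\Delta\|^2\le C_Pw^L$.

The integral of the last two contributions up to the current time is at most $C_Pw$.

For $j\ne k$, the ratio $y_j=\langle x,e_j\rangle/\langle x,e_k\rangle$ satisfies
$$\frac{dy_j}{ds}=-a_jy_j+O(\|\xi\|), \tag{17}$$
where $a_j=\sigma_k$ for $j<k$ and $a_j=\sigma_k-\sigma_j$ for $j>k$. For any $a_j>0$, a forcing term changes the solution of (17) by a function whose total variation is at most twice the $L^1$ norm of the forcing. This bound is uniform in $\epsilon$.

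The unforced solution corresponds to
$$\bar x(s)=\frac{e^{sE_{k-1}}x(t_{k-1})}{\|e^{sE_{k-1}}x(t_{k-1})\|},$$
and its ratios are monotone and bounded by $1/\gamma$. The map from the ratios to the unit vector has bounded first and second derivatives. Hence
$$\sup_s\|x-\bar x\|+\int\Big\|\frac{d(x-\bar x)}{ds}\Big\|ds\le Cr^{2/(L-2)}+C_P\eta . \tag{18}$$
Since $\langle\bar x,e_k\rangle$ is nondecreasing, the second condition in (15) cannot end the interval either. It ends at a time $t'$ with $w=\eta$.

For $k\le2$, we also need the contribution of this interval to $I_k$. Each coordinate of $\bar x$ in the basis $(e_j)$ keeps its sign, and its absolute value is log-concave in $s$. Thus $\bar x$ has length at most $8$.

For $k=1$, the quantity $|\langle\bar x,e_4\rangle|$ is nonincreasing, so it is at most $h_1+O(r)$. For $k=2$, write $\sigma_3=\nu'\sigma_2+(1-\nu')\sigma_4$, where $\nu'=\nu+O(r)$. With $z=x(t_1)=f_2+O(r)$,
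$$\|e^{sE_1}z\|\ge e^{\sigma_3s}\,|\langle z,e_2\rangle|^{\nu'}|\langle z,e_4\rangle|^{1-\nu'},$$
so $|\langle\bar x,e_3\rangle|\le h_2+O(r)$. By (18), in both cases the contribution to $I_k$ is at most
$$8h_k+O(r)+Cr^{2/(L-2)}+C_P\eta . \tag{19}$$

*Step 3: The alignment becomes exact as $\alpha\to0$.* We show that $\Delta=o(1)$ and $x=e_k+o(1)$ at time $t'$. Let $p=x^\top(P-G)x$ and $N=D+\lambda^2/2$. The waiting eigenvalues are $O_P(\alpha^L)$, and (8) gives $\dot D\ge\dot\lambda\,x^\top Ex$. Therefore
$$N=\lambda p-\ell+O_P(\alpha^L),\qquad \frac{dN}{d\lambda}\ge p-C_P\alpha^L . \tag{20}$$

While $\alpha^{3/4}\le w\le\alpha^{1/2}$, the time $s$ tends to infinity as $\alpha\to0$. Equation (17) gives $|y_j|\le C_P(e^{-c_Ps}+w)$, so $p=\sigma_k+o(1)$ uniformly in this range. Since $N>0$, integrating (20) gives $N/\lambda\ge\sigma_k-o(1)$ at $\lambda=\alpha^{L/2}$.

Since $\ell\ge0$, (20) also implies $d(N/\lambda)/d\lambda\ge-C_P\alpha^L/\lambda^2$. The inequality $N/\lambda\ge\sigma_k-o(1)$ therefore still holds at $t'$, where it reads
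$$\ell+\lambda(\sigma_k-p)\le o(1).$$
Using $e_k^\top\Delta e_k=e_k^\top Ge_k\ge0$ and $\langle x,e_k\rangle>0$, we get
$$\sigma_k-p=\sigma_k-x^\top E_{k-1}x+x^\top\Delta x\ge c_P\|x-e_k\|^2-2\|\Delta\|\,\|x-e_k\| .$$
For small $\lambda=\eta^L$, the cross term is absorbed by the two squares, by (16). Hence $\|\Delta\|^2+\eta^L\|x-e_k\|^2=o(1)$, as claimed.

*Step 4: Mode $k$ grows.* The weights $\theta(t')$ are bounded by (3). At any of their limit points as $\alpha\to0$, the waiting modes vanish, $G=P_{k-1}$, $x=e_k$ and $w=\eta$. At such a point, $Ex_i=0$ for $i<k$ and $Ex=(\sigma_k-w^L)x$.

By (3), the layers of each branch are diagonal in suitable orthonormal bases, with the sizes as their entries. By (2), the flow from such a point changes only $w$, according to
$$\dot w=w^{L-1}(\sigma_k-w^L).$$
It reaches $\lambda=\sigma_k-\eta$ after a time $T_\eta$ that depends only on $P$ and $\eta$.

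Set $t''=t'+T_\eta$. Along these limiting trajectories, the first $k$ eigenvalues remain simple within their branches. By continuous dependence, $x_1,\dots,x_k$ travel a distance $o(1)$ on $[t',t'']$. At $t''$, the middle condition in (13) holds, and $\mathcal L=\mathcal L_k+\eta^2/2+o(1)$.

*Step 5: The error falls below $\mathcal L_k$.* Now redefine $G=\sum_{i\le k}\lambda_ix_ix_i^\top$, $\Delta=G-P_k$ and $H=A+B-G$. Follow the flow from $t''$ under three conditions:

- $t-t''\le\alpha^{-1/2}$;
- $\langle x_4,e_4\rangle\ge\gamma$;
- each mode $i\le k$ stays in a small neighborhood of $(\sigma_i,e_i)$ that depends only on $P$.

The second condition holds at $t''$ by (10), (14) and the bounds above, which are collected at the end of this step. Step 1 still applies and gives $\|H\|\le C_P\alpha^L$ and
$$\langle E_k,H\rangle\ge\big(\sigma_4\gamma^2-Cr^{L/(L-2)}\big)\lambda_4\ge c_P\alpha^L . \tag{21}$$

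Let $M=[x_1\cdots x_k]$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\Xi=(P-G)M$. Let $\Pi$ project onto $\operatorname{span}(e_{k+1},\dots,e_4)$. Then
$$\Pi\Xi=E_k(\Pi M)-(\Pi M)\Lambda M^\top M .$$
The matrix $\Lambda M^\top M$ is close to $\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, whereas $\|E_k\|_2=\sigma_{k+1}$. Hence $\|\Pi M\|\le C_P\|\Xi\|$.

We also have $\Delta M=E_k\Pi M-\Xi$ and $\Delta\Pi=M\Lambda(\Pi M)^\top$. The vectors $x_1,\dots,x_k,e_{k+1},\dots,e_4$ form a nearly orthonormal basis, so
$$\|\Delta\|\le C_P\|\Xi\|\le C_P\big(\|EM\|+\alpha^L\big)\le C_P\big(\|\dot\theta\|+\alpha^L\big), \tag{22}$$
where the last inequality uses (8).

Expanding the error gives
$$\mathcal L-\mathcal L_k=\tfrac12\|\Delta+H\|^2-\langle E_k,G\rangle-\langle E_k,H\rangle,$$
and $\langle E_k,G\rangle\ge0$. By (21) and (22), there is a constant $c_P'>0$ for which $U=\mathcal L-\mathcal L_k+c_P'\alpha^L$ satisfies
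$$U\le C_P\|\dot\theta\|^2=-C_P\dot U .$$
Thus $U$ falls to $c_P'\alpha^L/2$ within a time $C_P\log(1/\alpha)$. Let $t_k$ be the first such time, so that $\mathcal L<\mathcal L_k$ at $t_k$. Since $\|\dot\theta\|\le-C_P\dot U/\sqrt U$ and $U(t'')\le\eta^2$, the weights and the first $k$ modes travel at most $C_P\eta$ on $[t'',t_k]$. Neither the first nor the third condition can therefore fail before $t_k$.

For $j\in\{1,2\}$, the contributions to $I_j$ are at most $O(r)$ before stage $j$, at most (19) in Step 2 of stage $j$, and at most $C_P\eta$ afterwards. By (10) and (14), every waiting mode $i\in\{3,4\}$ satisfies
$$\langle x_i,e_i\rangle\ge f_{ii}/2-O(r)-Cr^{2/(L-2)}-C_P\eta>\gamma .$$
So the second condition cannot fail either. Together with the bound on $x_2$ in Step 1, this proves (13) at $t_k$.

Finally, Step 2 takes a time at most $C\epsilon t_0g_k$, and Steps 4 and 5 take a time $o(t_0)$. The bound on $t_k-t_0$ follows, and the induction is complete. ∎

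## 5. Targets That Are Never Learned

We now combine the results of the last two sections, first for the identity initialization and then for all orthogonal ones.

**Theorem 1.** *Let $L\ge3$, $n\ge4$ and $\zeta\in(0,1)$. There is a symmetric orthogonal matrix $J$ such that, for every sufficiently large $K$, some target $R$ has the following properties.*

1. *$R$ is diagonalizable with real eigenvalues, and $\|R-KJ\|_2\le\zeta K$.*
2. *The gradient flow from the identity initialization satisfies, at all times,*
$$\mathcal L(\theta(t))\ge\frac{\lfloor n/4\rfloor}{n}\Big(\frac{1-\zeta}{1+\zeta}\Big)^2\mathcal L(\theta(0)).$$
3. *The flow converges to an equilibrium at which the estimate $A+B$ is singular.*

*If $L$ is even, then for each such $K$ and every sufficiently small $\delta$, some target has the same properties for gradient descent with step size $\delta$.*

*Proof.* Choose $r$ and $\epsilon$ so that Proposition 5 holds and $\|P^\mu-I\|_2\le\zeta$ for both values of $\mu$. For large $K=\alpha^{-L}$, the targets $KP^{+1}$ and $KP^{-1}$ have opposite signs. By Proposition 3, there is a symmetric $P$ with $\|P-I\|_2\le\zeta$ such that the error for the target $KP$ never falls below $\frac12(1-\zeta)^2K^2$.

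In the original coordinates this target is $KJ_AP$, which is similar to the symmetric matrix $KP^{1/2}J_AP^{1/2}$. Let $R$ be block diagonal, with $\lfloor n/4\rfloor$ copies of $KJ_AP$ and with $KI$ on the remaining coordinates. Let $J$ be the corresponding sum of copies of $J_A$ and $I$. The blocks evolve independently, and the initial error is $\frac12\|R\|^2\le\frac n2(1+\zeta)^2K^2$. This proves the first two properties.

Proposition 2 gives convergence. At the limit, (2) implies $E(A+B)^\top=0$. Since $E\ne0$, the estimate is singular. For gradient descent, use the second part of Proposition 3. ∎

By Proposition 1, the flow learns the target $KJ$ itself at the rate $e^{-Lt}$ for every $K$. An arbitrarily small relative perturbation therefore turns exponential convergence into permanent failure. For $n=L=20$, the setting of the experiment of Nar & Sastry (2018a), the remaining error can be at least any fixed fraction below $1/4$ of the initial error.

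**Theorem 2.** *Let $L\ge3$, $n\ge4$ and $\zeta\in(0,1)$, and fix any orthogonal initialization of the $2L$ layers. For every sufficiently large $K$, there is a target with all singular values in $[(1-\zeta)K,(1+\zeta)K]$ for which the gradient flow satisfies*
$$\mathcal L\ge\tfrac12(1-\zeta)^2K^2$$
*at all times. If $L$ is even, then for each such $K$ and every sufficiently small $\delta$, there is such a target for gradient descent.*

*Proof.* Suppose that $Q=A(0)^\top B(0)$ does not have the eigenvalue $1$. Apply Propositions 3 and 5 on the four-dimensional block of Section 3.1, as in the proof of Theorem 1, and use $KI$ on its complement.

Now suppose that $Qv=v$ for a unit vector $v$. Change the bases so that one layer of $B$ equals $Q$ and all other layers equal $I$, and take the target $-KI$. On the line spanned by $v$, all $2L$ weights remain equal to a common number $w$, and the estimate is $2w^L$. This is positive under the flow, and it is nonnegative under gradient descent if $L$ is even. Hence $\mathcal L\ge K^2/2$. ∎

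## 6. Discussion

The second network removes the sign obstruction of a single residual network whenever the dynamics splits into scalar systems. We showed that another obstruction remains when it does not split. The positive eigenspaces of the two branches must together span the whole space, they can do so with either orientation, and training reaches both. The failure is not caused by a large step size or by diverging weights: the error decreases monotonically and the weights converge.

Depth enters through the clocks in (8). For $L\ge3$, a small difference between two clocks becomes an arbitrarily large ratio between the sizes of two modes. One mode can then turn while the other branch stays still. At depth two, a conservation law couples the two branches and prevents the failure.

The examples have several limits. The scale $K$ is large and not explicit; equivalently, the target has norm close to one and the initialization is small. For gradient descent, the target may depend on $\delta$, and we prove permanent failure only at even depths. At odd depths, closeness to the flow shows only that for every $T$ the error stays near or above the stated bound for $T/\delta$ iterations once $\delta$ is small enough.

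We also do not claim that the failing targets have positive measure, so there is no conflict with experiments on random matrices. They do separate the targets of the two signs, since the proof of Proposition 3 applies to every path of positive definite targets between them. By continuity, the training time is unbounded in every neighborhood of a failing target. Consequently, no convergence guarantee for the deep double network can depend only on the depth, the dimension and bounds on the singular values of the target, even for condition numbers close to one.

It remains open whether the double network learns almost every target, whether it can fail from the identity in dimension two or three, and whether some fixed number of branches suffices for all targets in all dimensions.
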